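\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\title{Mean-Field Games without the Curse of Horizon:\\ A Smoothed Analysis of MF-OMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the transitions of a discrete-time mean-field game depend on the population, the general guarantees for computing an equilibrium, and for using it with finitely many players, deteriorate exponentially in the horizon $T$. This paper shows that a random perturbation of inverse-polynomial size $\sigma$ removes this dependence. The result covers every smooth game with at least two actions, with no monotonicity, contractivity, uniqueness or stability assumption.

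For fixed numbers of states and actions, a policy with exploitability at most $\epsilon$ is computed in time polynomial in $T$, $1/\epsilon$ and $1/\sigma$ with high probability. Without the perturbation, this task is PPAD-hard for eight states and two actions. The algorithm also represents all sufficiently accurate equilibria whose state-action masses are bounded below. For arbitrary numbers of states and actions, the exponential constant in the error bound of the optimization formulation MF-OMO becomes polynomial at interior points after a correction step. Moreover, polynomially many players suffice for the mean-field approximation when they observe the state distribution. All of these results follow from one fact: with high probability, the population is controllable in four steps along every approximate equilibrium simultaneously.
\end{abstract}

\section{Introduction}

Mean-field games \cite{HMC,LL} replace a game among many similar players by the interaction of one player with a flow of distributions. The replacement is useful if equilibria of the limit can be computed, and if they remain approximate equilibria for populations of reasonable size. Global algorithms are known under contractivity or monotonicity; see \cite{GL} for an account. Many games satisfy neither condition and have many equilibria.

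For such games, Guo, Hu and Zhang \cite{GHZ} introduced MF-OMO, an optimization problem over occupation measures whose zeros are exactly the equilibria. Each term of its objective involves at most two consecutive times. They proved that projected gradient descent converges when started near an equilibrium. They also proved that an objective value $\theta^2\le1$ yields exploitability of order $(1+C_P)^T\theta$, up to polynomial factors, where $C_P$ is the Lipschitz constant of the transitions in the population \cite[Theorems 8 and 11]{GHZ}. Their aim was an efficient way to find the equilibria of general games. For that aim the factor $(1+C_P)^T$ is a serious obstacle, since it asks for MF-OMO to be solved to exponentially small error.

The same factor appears in the approximation of $N$-player games. Yardim, Goldman and He \cite[Theorem 3.3]{YGH} exhibit a game whose mean-field equilibrium policy has $N$-player exploitability $\Omega(T)$ unless $N\geq\Omega(2^T)$. In both cases the population dynamics amplify small errors. We call this the curse of horizon.

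\paragraph{Our work and approach.}
We study the general model of \cite{GHZ}, in which rewards and transitions depend on the joint state-action distribution, under smoothed analysis \cite{ST}. An adversary chooses a smooth game with $S$ states and $A$ actions, and its rewards and transitions then receive a random perturbation of size $\sigma$. With probability at least $1-p$, the following hold.
\begin{itemize}
\item A policy with exploitability at most $\epsilon$ is found with $(n/(\epsilon p))^{O(SA)}$ operations, where $n$ bounds $SA$, $T$, $1/\sigma$ and the smoothness constants (Theorem \ref{thm:main}). No initialization is needed. All sufficiently accurate interior equilibria are represented by the short paths of one graph (Theorem \ref{thm:all}).
\item An interior near-solution of MF-OMO can be corrected to a true approximate equilibrium that stays close to it at all times. The constants and the cost of the correction are polynomial in \emph{all} parameters (Theorem \ref{thm:shadow} and Corollary \ref{cor:omo}).
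\item A feedback version of this equilibrium is an $\epsilon$-Nash equilibrium of the $N$-player game once $N\geq(n/(\epsilon p))^{O(1)}$ (Theorem \ref{thm:N}).
\end{itemize}
Without the perturbation, the first task is PPAD-hard for $S=8$, $A=2$ and constant $\epsilon$ (Proposition \ref{prop:hard}).

The perturbation is far too small to stabilize the dynamics. Instead, the players cancel each error by slightly changing their mixing probabilities during the next four steps. This requires the linearized dynamics to be controllable. Controllability can fail along some flows, and the equilibria depend on the perturbation and may be exponentially many. The main step (Theorem \ref{thm:regular}) shows that no approximate equilibrium contains an uncontrollable segment.

\paragraph{Related work.}
Global convergence is known for contractive or sufficiently regularized games \cite{GHXZ,CK} and for monotone games \cite{HZ,ABS}. Finite-horizon games with a growing state space are PPAD-complete \cite{YGH}. We know of no earlier algorithm that is polynomial in the horizon for general population-dependent transitions, even with $S$ and $A$ fixed.

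Several ingredients have precedents. Dynamic programming over discretized strategies is used for games on trees in \cite{KLS,OI}, and \cite{IZ} gives a dynamic programming principle for sets of mean-field equilibrium values. Stabilizing an unstable orbit by small controls is the idea of Ott, Grebogi and Yorke \cite{OGY}. Population feedback is used for restless bandits in \cite{GGY} and for master policies in \cite{PLP}. Theorem \ref{thm:regular} is a quantitative game-theoretic relative of the generic absence of singular minimizers in optimal control \cite{CJT}. Our hardness example combines an amplifier like that of \cite{YGH} with the fixed-point hardness of \cite{DFS}.

\section{Problem setup}\label{sec:setup}

The state and action spaces $\cS$ and $\cA$ have sizes $S,A\geq2$. The times are $t=0,\dots,T$, and the initial distribution $\mu_0$ is arbitrary. Write $\Delta=\Delta(\cS\times\cA)$. If the population has state-action distribution $L_t\in\Delta$, a player who takes action $a$ in state $s$ receives $r_t(s,a,L_t)$ and moves according to $P_t(\cdot|s,a,L_t)$.

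A \emph{flow} is any $L=(L_0,\dots,L_T)\in\Delta^{T+1}$. Let $(ZL_t)(s)=\sum_aL_t(s,a)$ and $(\nu\otimes\pi_t)(s,a)=\nu(s)\pi_t(a|s)$, and put
\[
F_t(L_t)=\sum_{s,a}L_t(s,a)P_t(\cdot|s,a,L_t).
\]
A policy $\pi=(\pi_t)_t$ induces the flow $\Gamma(\pi)$ given by $\Gamma(\pi)_0=\mu_0\otimes\pi_0$ and $\Gamma(\pi)_{t+1}=F_t(\Gamma(\pi)_t)\otimes\pi_{t+1}$. Conversely, $\Pi(L_t)$ denotes the conditional law of the action given the state under $L_t$, taken uniform at states of mass zero. Thus $ZL_t\otimes\Pi(L_t)=L_t$.

For any flow $L$, define the optimal values and the Bellman slacks by $V^L_{T+1}=0$ and
\begin{equation}\label{eq:bellman}
z^L_t(s,a)=V^L_t(s)-r_t(s,a,L_t)-P_t(\cdot|s,a,L_t)^\top V^L_{t+1},\qquad \min_az^L_t(s,a)=0 .
\end{equation}
Terms involving $P_T$ are always read as zero. The exploitability of $\pi$ is
\[
\Expl(\pi)=\mu_0^\top V_0^L-\sum_{t,s,a}r_t(s,a,L_t)L_t(s,a),\qquad L=\Gamma(\pi).
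\]
As in \cite{GHZ}, $\pi$ is an \emph{$\epsilon$-Nash equilibrium solution} if $\Expl(\pi)\leq\epsilon$. A flow is \emph{$\eta$-interior} if $L_t(s,a)\geq\eta$ for all $s,a$ and all $t\geq1$. A policy is $\eta$-interior if its flow is. The norm $\|\cdot\|$ is Euclidean, and $\dist(L,L')=\max_t\|L_t-L'_t\|$.

\paragraph{Smoothed games.}
The adversary chooses a nominal game $(\bar r,\bar P)$. Up to scaling of the rewards, the following condition is implied by the smoothness assumption of \cite{GHZ}.

\begin{assumption}\label{as:smooth}
Each $\bar r_t(s,a,\cdot)$ is $C$-Lipschitz on $\Delta$ with values in $[-1,1]$. Each $\bar P_t(s'|s,a,\cdot)$ is differentiable near $\Delta$, and on $\Delta$ its gradient is bounded by $C$ and is $C$-Lipschitz.
\end{assumption}

Throughout, $k=\lceil 4/(A-1)\rceil\in\{1,2,4\}$.

\begin{assumption}\label{as:noise}
For some $0<\sigma\leq\alpha\leq1$,
\[
P_t(\cdot|s,a,L_t)=(1-\alpha)\bar P_t(\cdot|s,a,L_t)+\alpha\,\zeta_t(\cdot|s,a),\qquad r_t(s,a,L_t)=\bar r_t(s,a,L_t)+\xi_t(s,a).
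\]
Each $\zeta_t(\cdot|s,a)$ is uniform on $\Delta(\cS)$. Each $\xi_t(s,a)$ lies in $[-1,1]$ and has density at most $1/\sigma$. The variables $\zeta_t(\cdot|s,a)$ and $\xi_t(s,a)$ attached to any $k$ consecutive times are mutually independent.
\end{assumption}

The perturbation is drawn once and is then part of the known data of the game. It may be independent across all times, or periodic with period $k$. If $A\geq5$ it may be the same at all times, so that a time-homogeneous game remains time-homogeneous.

Set $n=\lceil\max\{SA,\,T+1,\,C,\,1/\sigma\}\rceil$. The letter $c$ denotes absolute constants, which may differ between occurrences, and $x\lesssim y$ means $x\leq n^cy$. These constants never depend on the realized perturbation. Fix a deterministic number $\Lambda$ with $2\leq\Lambda\lesssim1$ that bounds, on $\Delta$, the operator norm and the Lipschitz constant of every Jacobian $DF_t$. Note that $|V^L_t(s)|\leq2(T+1)$ and $0\leq z^L_t(s,a)\leq4(T+1)$.

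\paragraph{MF-OMO.}
The consistency errors of a flow are $R_0(L)=ZL_0-\mu_0$ and $R_{t+1}(L)=ZL_{t+1}-F_t(L_t)$. After a relabeling of its dual variable, the objective of \cite{GHZ} is
\[
f(v,z,L)=\sum_t\|R_t(L)\|^2+\sum_{t,s,a}\big(v_t(s)-r_t(s,a,L_t)-P_t(\cdot|s,a,L_t)^\top v_{t+1}-z_t(s,a)\big)^2+z^\top L .
\]
Its feasible points consist of a flow $L$, a vector $z\geq0$ and a vector $v$, subject to bounds that imply $\|v\|,\|z\|\lesssim1$. It is convenient to separate the two kinds of error:
\[
\res(L)=\max_t\|R_t(L)\|,\qquad \gap(L)=(z^L)^\top L .
\]
The next lemma collects standard duality and perturbation facts, versions of which appear in \cite{GHZ}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\Expl(\pi)=\gap(\Gamma(\pi))$ for every policy $\pi$.
\item[(b)] For any flows $L$ and $L'$, each of $\|V^L-V^{L'}\|$, $\|z^L-z^{L'}\|$ and $|\gap(L)-\gap(L')|$ is $\lesssim\dist(L,L')$.
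\item[(c)] If $(v,z,L)$ is feasible and $f(v,z,L)\leq\theta^2$ with $0\le\theta\leq1$, then $\res(L)\leq\theta$ and $\gap(L)\lesssim\theta$.
\end{itemize}
\end{lemma}

No exponential factor occurs here. The whole difficulty is to find a policy whose flow is close to a given $L$ with small $\res(L)$.

\paragraph{Example of the curse of horizon.}
In the worst case this difficulty cannot be avoided. A part of the population that nobody controls can record a function of the initial actions at an exponentially small scale, and then magnify it.

\begin{proposition}\label{prop:hard}
Finding a policy with exploitability at most $1/1600$ is PPAD-hard for unperturbed games with $S=8$ and $A=2$ that satisfy Assumption \ref{as:smooth} with an absolute constant $C$. Here $T$ is written in unary, and the rewards and transitions can be evaluated in polynomial time.
\end{proposition}

\section{Controllability of approximate equilibria}

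\paragraph{Linearized consistency condition.}
Let $X\subset\R^{SA}$ and $Y\subset\R^S$ be the subspaces of vectors whose entries sum to zero. Fix a flow $L$ and write $J_t=DF_t(L_t)$. Both $Z$ and $J_t$ map $X$ into $Y$, the latter because $F_t$ maps probability vectors to probability vectors. For $0\leq\tau\leq T-k$ define $\cW_\tau:X^k\to Y^{k+1}$ by
\[
\cW_\tau(\ell_\tau,\dots,\ell_{\tau+k-1})=\big(Z\ell_t-J_{t-1}\ell_{t-1}\big)_{t=\tau}^{\tau+k},
\]
where the terms containing $\ell_{\tau-1}$ and $\ell_{\tau+k}$ are omitted. The equation $\cW_\tau\ell=(e,0,\dots,0)$ says that, to first order, the modified flow $L+\ell$ starts with an error $e$ in the state distribution at time $\tau$ and has removed it by time $\tau+k$.

\begin{definition}
Let $K\geq1$. A flow $L$ is \emph{$K$-controllable} if for every $0\le\tau\le T-k$ and every $e\in Y$ there is $\ell\in X^k$ with $\cW_\tau\ell=(e,0,\dots,0)$ and $\|\ell\|\leq K\|e\|$. A game is \emph{$K$-regular} if
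\begin{itemize}
\item[1)] all transition probabilities are at least $1/K$;
\item[2)] every flow with $\res(L)\leq1/K$ and $\gap(L)\leq1/K^2$ is $K$-controllable.
\end{itemize}
\end{definition}

A $K$-regular game is $K'$-regular for all $K'\geq K$.

\begin{theorem}\label{thm:regular}
Under Assumptions \ref{as:smooth} and \ref{as:noise}, for every $p\in(0,1)$ the game is $(n^c/p)$-regular with probability at least $1-p$.
\end{theorem}

The proof makes a dimension count quantitative. A failure of controllability has a dual certificate, which is a sequence of covectors that annihilate all available controls. An equilibrium segment together with such a certificate has at most $3S$ initial parameters: a state distribution, a value vector and a covector. Each time step then imposes $S(A-1)$ more equations than it adds unknowns. After $k$ steps the system is overdetermined by a fixed fraction of its size. This is why the exponent $c$ does not depend on $S$ or $A$.

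Theorem \ref{thm:regular} is the only place where the law of the perturbation is used.

\section{Connecting exploitability with MF-OMO at polynomial cost}\label{sec:shadow}

The policy associated with a flow $L$ in \cite{GHZ} is $(\Pi(L_t))_t$. We add a correction to it. Put $B=9\Lambda^4$, so that $B\lesssim1$.

\paragraph{The feedback rule of $L$.}
The rule depends on $L$ and on the parameter $K$. At time $0$ it plays $\Pi(L_0)$. At each time $\tau\in\{1,1+k,1+2k,\dots\}$ with $\tau+k\leq T$, it observes the current state distribution $\nu_\tau$, sets $e=\nu_\tau-ZL_\tau$, and solves the least-squares problem
\begin{equation}\label{eq:ridge}
\text{minimize}_{\ell\in X^k}\quad\|\cW_\tau\ell-(e,0,\dots,0)\|^2+\frac{\|\ell\|^2}{(BK)^2}.
\end{equation}
If some $L_t+\ell_t$ has a negative entry, it resets $\ell=0$. It then plays $\pi_t=\Pi(L_t+\ell_t)$ for $t=\tau,\dots,\tau+k-1$. At the final times not covered by these blocks, of which there are at most $k$, it plays $\Pi(L_t)$.

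A \emph{$\delta$-disturbed run} of the rule is a flow $M$ which satisfies
\begin{equation}\label{eq:run}
\|\nu_0-\mu_0\|\leq\delta,\qquad\|M_t-\nu_t\otimes\pi_t\|\leq\delta,\qquad\|\nu_{t+1}-F_t(M_t)\|\leq\delta ,
\end{equation}
where $\nu_t=ZM_t$ and $\pi_t$ is chosen by the rule.

\begin{proposition}[Tracking]\label{prop:track}
Let $L$ be $K$-controllable and $\eta$-interior. Suppose that $\res(L)\leq\delta$ and
\begin{equation}\label{eq:small}
B^2K\delta\leq\min\{\eta,1/K\}.
\end{equation}
Then every $\delta$-disturbed run $M$ satisfies $\dist(M,L)\leq B^2K\delta$.
\end{proposition}

\paragraph{The corrected policy.}
Simulate the rule without disturbances and record the sequence $\hat\pi=(\hat\pi_t)_t$ that it plays. This is an ordinary policy, depending only on the time and the player's own state, and the simulated run is $\Gamma(\hat\pi)$. Computing it takes a number of operations polynomial in $S$, $A$ and $T$. Here and below, an operation is an arithmetic operation, a comparison, or an evaluation of a reward, a transition probability or a derivative of a transition probability.

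\begin{theorem}\label{thm:shadow}
Let the game be $K$-regular. Let $L$ be an $\eta$-interior flow such that $\gap(L)\leq1/K^2$ and $\delta=\res(L)$ satisfies \eqref{eq:small}. Then its corrected policy satisfies
\[
\dist(\Gamma(\hat\pi),L)\lesssim K\res(L),\qquad|\Expl(\hat\pi)-\gap(L)|\lesssim K\res(L).
\]
\end{theorem}

This gives a counterpart of \cite[Theorem 8]{GHZ} with a polynomial constant. It applies whichever solver produced the point.

\begin{corollary}\label{cor:omo}
Let the game be $K$-regular, and let $(v,z,L)$ be feasible for MF-OMO with $f(v,z,L)\leq\theta^2$, where $\theta\ge0$. If $L$ is $\eta$-interior with $\eta=B^2K\res(L)$, then $\Expl(\hat\pi)\lesssim K^2\theta$.
\end{corollary}

Interiority lets the rule move mass in both directions. Flows that meet the hypotheses always exist.

\begin{lemma}\label{lem:exist}
In a $K$-regular game, for every $\epsilon\in(0,1]$ there is an $\eta$-interior policy with exploitability at most $\epsilon$, where $\eta=\epsilon/(4AK(T+1)^2)$.
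\end{lemma}

\section{Finding Nash equilibrium solutions in smoothed polynomial time}\label{sec:alg}

By Section \ref{sec:shadow}, it now suffices to solve MF-OMO to inverse-polynomial accuracy. Since it couples only consecutive times, this can be done globally by a shortest-path computation.

\paragraph{The equilibrium graph.}
Given $K\ge1$ and $\eta,\rho\in(0,1]$, let $\delta=n^{-c_1}\eta\rho/K^2$ and $h=1/\lceil n^{c_2}/\delta\rceil$, where $c_1$ and $c_2$ are large absolute constants. The graph has a source, layers $0,\dots,T$, and a sink.

A node in layer $t$ is a pair $(L_t,v_t)\in\Delta\times[-2(T+1),2(T+1)]^S$ whose entries are multiples of $h$. For $t\geq1$ we also require $L_t\geq\eta/2$. The source has an edge of weight zero to each node in layer $0$ with $\|ZL_0-\mu_0\|\leq\delta$. For nodes in consecutive layers, put $Q(s,a)=r_t(s,a,L_t)+P_t(\cdot|s,a,L_t)^\top v_{t+1}$. They are joined if
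\[
\|ZL_{t+1}-F_t(L_t)\|\leq\delta\qquad\text{and}\qquad\max_s|v_t(s)-\max_aQ(s,a)|\leq\delta ,
\]
and the edge has weight $\sum_{s,a}L_t(s,a)(\max_{a'}Q(s,a')-Q(s,a))$. Edges from layer $T$ to the sink are defined in the same way, with $v_{T+1}=0$ and without the first test.

The graph can be built with $(nK/(\eta\rho))^{O(SA)}$ operations. A \emph{path} always runs from the source to the sink, and so carries a flow $L$.

\begin{theorem}[All interior equilibria]\label{thm:all}
Let the game be $K$-regular, and let $\epsilon\ge0$ satisfy $\epsilon+2\rho\leq1/K^2$.
\begin{itemize}
\item[(a)] For every $\eta$-interior $\epsilon$-Nash equilibrium solution $\pi$, there is a path of weight at most $\epsilon+\rho$ whose flow $L$ satisfies $\dist(L,\Gamma(\pi))\leq\rho$.
\item[(b)] For every path of weight at most $\epsilon+\rho$, the corrected policy $\hat\pi$ of its flow $L$ is an $(\epsilon+2\rho)$-Nash equilibrium solution with $\dist(L,\Gamma(\hat\pi))\leq\rho$.
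\end{itemize}
\end{theorem}

\begin{theorem}[Smoothed polynomial time]\label{thm:main}
There is a deterministic algorithm that takes a game, the bound $n$ and $\epsilon\in(0,1]$, and outputs only policies with exploitability at most $\epsilon$. Under Assumptions \ref{as:smooth} and \ref{as:noise}, for every $p\in(0,1)$, with probability at least $1-p$ it outputs such a policy within
\[
\Big(\frac{n}{\epsilon p}\Big)^{O(SA)}
\]
operations.
\end{theorem}

For fixed $S$ and $A$, this is a fully polynomial approximation scheme with smoothed polynomial running time in the tail-bound sense of \cite{BV}.

\begin{remark}[Only the transitions need to be random]
If the rewards are not perturbed, the algorithm can itself draw each $\xi_t(s,a)$ uniformly from $[0,\epsilon/(2T+2)]$ and solve the resulting game to accuracy $\epsilon/2$. This leaves $\Gamma$ unchanged and alters every exploitability by at most $\epsilon/2$. So the bound of Theorem \ref{thm:main} holds for adversarial rewards, with a randomized algorithm.
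\end{remark}

\begin{remark}[The exponent]
The exponent cannot be made independent of $SA$ unless PPAD has randomized polynomial-time algorithms. For $T=0$ the model contains symmetric bimatrix games, which are PPAD-hard at inverse-polynomial accuracy by \cite{CDT} and the standard symmetrization. Reward noise in $[0,\sigma]$ changes their exploitability by at most $\sigma$.
\end{remark}

\begin{remark}[Scope]
We make no claim about exact equilibria or about a running time polynomial in $\log(1/\epsilon)$. Theorem \ref{thm:all} locates an exact equilibrium whenever some $\eta$-interior policy has a sufficiently close flow, by Lemma \ref{lem:basic}. By continuity this covers every exact equilibrium once $\eta$ is small enough. However, an equilibrium that is destroyed by exponentially small trembles may require an exponentially small $\eta$.
\end{remark}

\section{Proofs of main results}

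\subsection{Proof of Lemma \ref{lem:basic}}

For any flow $L$ and any $w_0,\dots,w_T\in\R^S$, rearranging the sum gives
\begin{equation}\label{eq:parts}
\sum_{t,s,a}L_t(s,a)\big(w_t(s)-P_t(\cdot|s,a,L_t)^\top w_{t+1}\big)=\mu_0^\top w_0+\sum_tR_t(L)^\top w_t .
\end{equation}
Taking $L=\Gamma(\pi)$ and $w=V^L$ proves (a).

By \eqref{eq:bellman} and Assumption \ref{as:smooth},
\[
\|V^L_t-V^{L'}_t\|_\infty\leq\|V^L_{t+1}-V^{L'}_{t+1}\|_\infty+n^c\|L_t-L'_t\| .
\]
Summing over $t$ gives the bound on $V$ in (b). The bounds on $z$ and on $\gap$ follow from their definitions.

For (c), all three parts of $f$ are nonnegative. Hence $\res(L)\leq\theta$ and $z^\top L\leq\theta^2$, and each expression $E_t(s,a)$ that is squared in the second sum has $|E_t(s,a)|\leq\theta$. Since $z\geq0$, backward induction gives $w:=v-V^L\geq-(T+1)\theta$ in every entry. By \eqref{eq:parts},
\[
z^\top L-\gap(L)=\mu_0^\top w_0+\sum_tR_t(L)^\top w_t-E^\top L\geq-n^c\theta .
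\]
Thus $\gap(L)\le\theta^2+n^c\theta$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

We use \cite[Theorem 3.6]{DFS}. Its input is a circuit computing a map $G:[0,1]^2\to[0,1]^2$ from constants, additions, subtractions and multiplications by constants, each truncated to $[0,1]$. By that theorem, finding $x$ with $\|G(x)-x\|_\infty\leq1/10$ is PPAD-hard. Such a $G$ is $2^b$-Lipschitz in the maximum norm, with $b$ polynomial in the input size.

First we smooth $G$. Let $H=20\cdot2^b$, and let $\varphi(u)=1-3u^2+2|u|^3$ for $|u|\leq1$ and $\varphi(u)=0$ otherwise. The integer translates of $\varphi$ sum to one. Extend $G$ to $\R^2$ by projecting its argument onto the square, and put
\[
g(x)=\sum_{j\in\mathbb{Z}^2}\varphi(Hx_1-j_1)\varphi(Hx_2-j_2)\,G(j/H).
\]
At most four terms are nonzero, $g$ takes values in $[0,1]^2$, and $\|g-G\|_\infty\leq1/20$. The derivative of $g$ has norm and Lipschitz constant $O(H^2)$. Let $T=\lceil2\log_2H\rceil$. Fix a piecewise quadratic $C^1$ function $\psi:\R\to[-\frac12,\frac12]$, with finitely many pieces, such that $\psi(w)=2w$ for $|w|\leq\frac18$.

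The states are $(i,j)$ with $i\in\{1,2,3,4\}$ and $j\in\{0,1\}$, and the actions are $0$ and $1$. Each group $i$ starts with mass $1/4$ at $(i,0)$, and no player changes group. For $i=1,2$, let $x_i$ be four times the current mass of $(i,1)$. Let $w_i+\frac12$ be four times the current mass of $(i+2,1)$.

A player of group $i\le2$ moves at time $0$ to $(i,a)$, where $a$ is her action, and stays there. A player of group $i+2$ does not move at time $0$. Whatever her action, her next state is $(i+2,1)$ with probability $\frac12+2^{-T}(g_i(x)-\frac12)$ at time $1$, and with probability $\frac12+\psi(w_i)$ at later times. The only rewards are paid at time $T$ in the states $(i,1)$ with $i\leq2$. They equal $4w_i+\frac12-x_i$, truncated to $[-1,1]$. Assumption \ref{as:smooth} holds with an absolute constant $C$.

Under any policy, $w_i=2^{t-2-T}(g_i(x)-\frac12)$ at each time $t\geq2$. So the final reward in $(i,1)$ is $u_i=g_i(x)-x_i\in[-x_i,1-x_i]$, and
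\[
\Expl(\pi)=\frac14\sum_{i=1}^2\big(\max\{u_i,0\}-x_iu_i\big)\geq\frac14\sum_{i=1}^2u_i^2 .
\]
If this is at most $1/1600$, then $\|g(x)-x\|_\infty\leq1/20$, and so $\|G(x)-x\|_\infty\leq1/10$. The point $x$ is read off from $\pi_0$. \qed

\subsection{Proof of Theorem \ref{thm:regular}}

We need one anti-concentration estimate.

\begin{lemma}\label{lem:anti}
Let $\zeta$ be uniform on $\Delta(\cS)$ and let $q\in Y$ be a unit vector. Then $q^\top\zeta$ has density at most $S^{3/2}$.
\end{lemma}

\begin{proof}
Let $q_i$ and $q_j$ be the largest and the smallest entry of $q$. They have opposite signs, so $q_i-q_j\geq\|q\|_\infty\geq S^{-1/2}$. Given the coordinates of $\zeta$ other than $i$ and $j$, the variable $q^\top\zeta$ is uniform on an interval of length $(q_i-q_j)(\zeta_i+\zeta_j)$. The sum $\zeta_i+\zeta_j$ equals $1$ if $S=2$ and has law $\mathrm{Beta}(2,S-2)$ otherwise. In both cases $\mathbb{E}[1/(\zeta_i+\zeta_j)]=S-1$.
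\end{proof}

Let $\gamma=1/K$ and $m=S(A-1)$. We show that $K$-regularity fails with probability $\lesssim\gamma$. We may assume $\gamma\leq(2\Lambda)^{-4}$, since otherwise the claim is trivial.

Each $\zeta_t(s'|s,a)$ has law $\mathrm{Beta}(1,S-1)$, so it is below $\gamma/\sigma$ with probability at most $S\gamma/\sigma$. A union bound handles condition 1).

For condition 2) it suffices to treat one value of $\tau$, because there are at most $n$ of them. Suppose that some flow $L$ has $\res(L)\leq\gamma$ and $\gap(L)\leq\gamma^2$ but fails the controllability requirement at $\tau$. Write $V=V^L$ and $z=z^L$. Unless stated otherwise, $t$ ranges over $\tau,\dots,\tau+k-1$.

\medskip
\noindent\textit{Step 1: A dual certificate.}
For some unit vector $e\in Y$, the point $(e,0,\dots,0)$ lies outside the compact convex set $\{\cW_\tau\ell:\|\ell\|\leq K\}$. Strict separation gives $y=(y_\tau,\dots,y_{\tau+k})\in Y^{k+1}$ with $y_\tau^\top e>K\|\cW_\tau^*y\|$. In particular $y_\tau\neq0$. Scale $y$ so that $\|y_\tau\|=1$, which gives $\|\cW_\tau^*y\|<\gamma$.

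Let $\mathrm{pr}_X$ be the orthogonal projection onto $X$. Since $Z^\top y_t\in X$, the components of $\cW_\tau^*y$ satisfy
\begin{equation}\label{eq:adjoint}
\|Z^\top y_t-\mathrm{pr}_X(J_t^\top y_{t+1})\|\leq\gamma .
\end{equation}
As $\|Z^\top y_t\|\geq\|y_t\|$, it follows that $\|y_t\|\leq\Lambda\|y_{t+1}\|+\gamma$. If $\|y_t\|\geq(2\Lambda)^{-3}$, then $\gamma\leq\|y_t\|/2$, and hence $\|y_{t+1}\|\geq\|y_t\|/(2\Lambda)$. Because $k\leq4$, induction shows that this last inequality holds for every $t$, and that $\|y_{t+1}\|\geq(2\Lambda)^{-4}$.

Put $q_t=y_t/\|y_t\|$ for $\tau\le t\le\tau+k$. Put $\lambda_t=\|y_t\|/\|y_{t+1}\|\in[0,2\Lambda]$, and let $\beta_t\in[-\Lambda,\Lambda]$ be the mean of the entries of $J_t^\top q_{t+1}$. Let $\bar F_t$ be defined like $F_t$, with $\bar P$ in place of $P$. Dividing \eqref{eq:adjoint} by $\|y_{t+1}\|$ gives, for all $s$ and $a$,
\begin{equation}\label{eq:E1}
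\Big|\alpha\,q_{t+1}^\top\zeta_t(\cdot|s,a)+(1-\alpha)\big(D\bar F_t(L_t)^\top q_{t+1}\big)(s,a)-\lambda_tq_t(s)-\beta_t\Big|\lesssim\gamma .
\end{equation}
The Bellman equation \eqref{eq:bellman} reads
\begin{equation}\label{eq:E2}
\Big|\xi_t(s,a)+\bar r_t(s,a,L_t)+P_t(\cdot|s,a,L_t)^\top V_{t+1}+z_t(s,a)-V_t(s)\Big|=0 .
\end{equation}

\medskip
\noindent\textit{Step 2: Encoding the segment.}
The unit sphere of $Y$ has a $\gamma$-net of at most $2S(3/\gamma)^{S-2}$ unit vectors. This follows by packing balls of radius $\gamma/2$ into the shell of width $\gamma$ around the sphere. Fix such a net. We record the following \emph{code}, in which scalars are rounded to multiples of $\gamma$.
\begin{itemize}
\item[(i)] The rounded vectors $ZL_\tau$ and $V_\tau,\dots,V_{\tau+k}$, and the rounded numbers $\lambda_t$ and $\beta_t$.
\item[(ii)] Net points within $\gamma$ of $q_\tau,\dots,q_{\tau+k}$.
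\item[(iii)] For each $(t,s)$, an action $a^*=a^*(t,s)$ with $z_t(s,a^*)=0$.
\item[(iv)] For each $(t,s)$ and $a\neq a^*$, a bit naming one of $L_t(s,a)$ and $z_t(s,a)$ that is at most $\gamma$, and the rounded value of the other.
\end{itemize}
Item (iv) is possible because $L_t(s,a)z_t(s,a)\leq\gap(L)\leq\gamma^2$. Every recorded scalar has absolute value $\lesssim1$. So the code belongs to a deterministic set of size at most $n^{ckSA}\gamma^{-D}$, where
\[
D=S+(k+1)S+2k+(k+1)(S-2)+km=3S-2+k(2S+m).
\]

\medskip
\noindent\textit{Step 3: Decoding.}
Any code directly specifies $\tilde V,\tilde q,\tilde\lambda,\tilde\beta,\tilde z$ and the masses of the actions $a\neq a^*$. Here $\tilde z_t(s,a^*)$ and the quantities named as small in (iv) are set to zero.

The remaining masses are recovered forward in time. Let $\tilde\mu_\tau$ be the recorded value of $ZL_\tau$. Given $\tilde\mu_t$, choose the mass of $a^*(t,s)$ so that the masses at $s$ sum to $\tilde\mu_t(s)$. Let $\tilde L_t$ be the Euclidean projection of the resulting vector onto $\Delta$, and put $\tilde\mu_{t+1}=F_t(\tilde L_t)$. Thus $\tilde L_t$ depends only on the code and on the perturbation at times $\tau,\dots,t-1$.

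For the code of Step 2, projection does not increase the distance to $L_t\in\Delta$. Hence
\[
\|\tilde L_t-L_t\|\lesssim\gamma+\|\tilde\mu_t-ZL_t\|,\qquad\|\tilde\mu_{t+1}-ZL_{t+1}\|\leq\Lambda\|\tilde L_t-L_t\|+\gamma .
\]
These inequalities are iterated at most four times, so $\|\tilde L_t-L_t\|\lesssim\gamma$.

By Assumption \ref{as:smooth}, there is therefore an absolute constant $c_0$ with the following property. When the decoded quantities are substituted, the left sides of \eqref{eq:E1} and \eqref{eq:E2} are at most $n^{c_0}\gamma$ for all $t,s,a$. Call a code \emph{valid} if these $2kSA$ inequalities hold. We have shown that a failure at $\tau$ implies that some code is valid.

\medskip
\noindent\textit{Step 4: The union bound.}
Fix a code, and reveal the perturbation in the order $\zeta_\tau,\xi_\tau,\zeta_{\tau+1},\xi_{\tau+1},\dots$ Before $\zeta_t$ is revealed, $\tilde L_t$ is known. The decoded form of \eqref{eq:E1} then confines each of the $SA$ independent variables $\tilde q_{t+1}^\top\zeta_t(\cdot|s,a)$ to a known interval of length at most $2n^{c_0}\gamma/\sigma$. Once $\zeta_t$ is revealed, the decoded form of \eqref{eq:E2} confines each of the $SA$ independent variables $\xi_t(s,a)$ to a known interval of length $2n^{c_0}\gamma$.

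By Lemma \ref{lem:anti} and Assumption \ref{as:noise}, the code is valid with probability at most $(n^c\gamma)^{2kSA}$. Now $SA=S+m\leq2m$ and $km\geq4S$, so
\[
2kSA-D=km-3S+2\geq km/4\ge1 .
\]
The probability that some code is valid is thus at most $n^{ckm}\gamma^{km/4}=(n^{4c}\gamma)^{km/4}$. If $n^{4c}\gamma\leq1$, this is at most $n^{4c}\gamma$. Otherwise the probability is at most $n^{4c}\gamma$ trivially. \qed

\subsection{Proof of Proposition \ref{prop:track}}

We use the inequality $\|\nu\otimes\pi_t-\nu'\otimes\pi_t\|\leq\|\nu-\nu'\|$. The main claim is that
\begin{equation}\label{eq:claim}
\|\nu_\tau-ZL_\tau\|\leq B\delta\qquad\text{for all }\tau\in\{1,1+k,\dots\}\text{ with }\tau\leq T.
\end{equation}
At time $0$ we have $\|\nu_0-ZL_0\|\leq2\delta$, so $\|M_0-L_0\|\leq3\delta$. Hence $\|\nu_1-ZL_1\|\leq3\Lambda\delta+2\delta\leq B\delta$.

Suppose that \eqref{eq:claim} holds at $\tau$ and that $\tau+k\leq T$. By controllability, the optimal value of \eqref{eq:ridge} is at most $\|e\|^2/B^2\leq\delta^2$. So its minimizer satisfies
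\[
\|\cW_\tau\ell-(e,0,\dots,0)\|\leq\delta,\qquad\|\ell\|\leq BK\delta .
\]
By \eqref{eq:small}, $\|\ell\|\leq\eta$ and $\|\ell\|^2\leq\delta$. In particular $L_t+\ell_t\in\Delta$, and no reset occurs.

For $\tau\leq t\leq\tau+k$ let $d_t=\|\nu_t-Z(L_t+\ell_t)\|$, with $\ell_{\tau+k}=0$ in this definition. Then $d_\tau\leq\delta$, and $\|M_t-L_t-\ell_t\|\leq d_t+\delta$ for $t<\tau+k$. Therefore
\begin{align*}
d_{t+1}\leq{}&\|\nu_{t+1}-F_t(M_t)\|+\|F_t(M_t)-F_t(L_t+\ell_t)\|+\|F_t(L_t+\ell_t)-F_t(L_t)-J_t\ell_t\|\\
&+\|F_t(L_t)-ZL_{t+1}\|+\|J_t\ell_t-Z\ell_{t+1}\|\\
\leq{}&\delta+\Lambda(d_t+\delta)+\Lambda\|\ell_t\|^2+\delta+\delta\ \leq\ \Lambda d_t+4\Lambda\delta .
\end{align*}
Since $\Lambda\geq2$, this gives $d_{\tau+j}\leq9\Lambda^j\delta\leq B\delta$ for $j\leq k$. The case $j=k$ is \eqref{eq:claim} at $\tau+k$. Within the block,
\[
\|M_t-L_t\|\leq B\delta+\delta+BK\delta\leq B^2K\delta .
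\]

At the final uncovered times the same recursion holds with $\ell=0$. It starts from $d_\tau\leq B\delta$ and runs for at most three steps. There $\|M_t-L_t\|\leq\Lambda^3(B+8)\delta+\delta\leq B^2\delta$. \qed

\subsection{Proofs of Theorem \ref{thm:shadow}, Corollary \ref{cor:omo} and Lemma \ref{lem:exist}}

\paragraph{Proof of Theorem \ref{thm:shadow}.}
Condition \eqref{eq:small} gives $\res(L)\leq1/K$, so $L$ is $K$-controllable. The flow $\Gamma(\hat\pi)$ satisfies \eqref{eq:run}. Proposition \ref{prop:track} gives the first bound, and Lemma \ref{lem:basic}(a) and (b) give the second. \qed

\paragraph{Proof of Corollary \ref{cor:omo}.}
Suppose that $\theta\leq n^{-c}/K^2$ for a large absolute constant $c$. By Lemma \ref{lem:basic}(c), the hypotheses of Theorem \ref{thm:shadow} hold, and so $\Expl(\hat\pi)\lesssim K\theta$. For larger $\theta$, the claim follows from $\Expl(\hat\pi)\leq4(T+1)$. \qed

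\paragraph{Proof of Lemma \ref{lem:exist}.}
Let $\omega=\epsilon/(4(T+1)^2)$. Assign to each policy $\pi$ the set of policies $(1-\omega)\pi'+\omega/A$ in which every $\pi'_t(\cdot|s)$ is supported on $\{a:z_t^{\Gamma(\pi)}(s,a)=0\}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi$.

Under $\pi$, actions with positive slack have total mass at most $\omega$ at each time. So $\Expl(\pi)=\gap(\Gamma(\pi))\leq4(T+1)^2\omega=\epsilon$. For $t\geq1$ every state has mass at least $1/K$, so $\Gamma(\pi)_t\geq\omega/(AK)$. \qed

\subsection{Proofs of Theorems \ref{thm:all} and \ref{thm:main}}

\paragraph{Proof of Theorem \ref{thm:all}.}
The flow $L$ of any path is $(\eta/2)$-interior and has $\res(L)\leq\delta$. The Bellman operator is nonexpansive in the maximum norm, so $\|v_t-V^L_t\|_\infty\leq(T+1)\delta$ along the path. Hence
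\begin{equation}\label{eq:weight}
|\text{weight of the path}-\gap(L)|\leq2(T+1)^2\delta .
\end{equation}

For (a), round each $\Gamma(\pi)_t$ to a grid point of $\Delta$, and each $V_t^{\Gamma(\pi)}$ to the grid, changing every entry by at most $h$. The rounded flow is $(\eta/2)$-interior. Before rounding, all edge tests hold with error zero. After rounding their errors are $\lesssim h$, and hence at most $\delta$ for large $c_2$. We thus obtain a path. By \eqref{eq:weight} and Lemma \ref{lem:basic}, its weight is at most $\Expl(\pi)+n^c\delta$, and its flow is within $n^c\delta$ of $\Gamma(\pi)$. Taking $c_1$ large proves (a).

For (b), \eqref{eq:weight} gives $\gap(L)\leq\epsilon+3\rho/2\leq1/K^2$ when $c_1$ is large. For large $c_1$, condition \eqref{eq:small} also holds with $\eta/2$ in place of $\eta$. So Theorem \ref{thm:shadow} applies, and both of its errors are at most $n^cK\delta\leq\rho/2$. \qed

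\paragraph{Proof of Theorem \ref{thm:main}.}
For $K=2,4,8,\dots$, set
\[
\rho=\epsilon'=\tfrac13\min\{\epsilon,1/K^2\},\qquad\eta=\frac{\epsilon'}{4AK(T+1)^2},
\]
and build the graph. If it has a path, take one of minimum weight and compute the corrected policy of its flow. Evaluate the exploitability of this policy by one forward and one backward pass. Output the policy if the value is at most $\epsilon$. In all other cases, continue with the next $K$.

Any output is correct. If the game is $K$-regular, Lemma \ref{lem:exist} and Theorem \ref{thm:all}(a) give a path of weight at most $2\epsilon'$. By Theorem \ref{thm:all}(b), the computed policy then has exploitability at most $3\epsilon'\leq\epsilon$. By Theorem \ref{thm:regular}, with probability at least $1-p$ this happens for some $K\leq2n^c/p$. The round with parameter $K$ costs $(nK/\epsilon)^{O(SA)}$ operations, and summing over the rounds gives the bound. \qed

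\section{Extension to $N$-player games}

Proposition \ref{prop:track} tolerates arbitrary small disturbances. In particular, it tolerates sampling noise and the influence of one deviating player.

Consider $N\geq2$ players whose initial states are independent with law $\mu_0$. Let $M_t$ be their empirical state-action distribution. Player $i$ receives $r_t(s^i_t,a^i_t,M_t)$ and moves according to $P_t(\cdot|s^i_t,a^i_t,M_t)$, conditionally independently of the others. Players randomize independently, and a strategy may depend on all current states and on the whole past. A profile is an $\epsilon$-Nash equilibrium if no player can gain more than $\epsilon$ in expected total reward by deviating.

The feedback rule of a flow $L$ is such a strategy. It uses only the player's own state and the empirical state distribution, observed once every $k$ steps. The exponential lower bound of \cite{YGH} concerns a mean-field policy played without this observation. Put
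\[
u_N=\sqrt{\frac{\log(4n^2N)}{2N}},\qquad\delta_N=n\Big(u_N+\frac1N\Big).
\]

\begin{theorem}\label{thm:N}
Let the game be $K$-regular, and let $L$ be an $\eta$-interior flow with $\gap(L)\leq1/K^2$. Suppose that $\delta=\max\{\res(L),\delta_N\}$ satisfies \eqref{eq:small}. If all players use the feedback rule of $L$, then $\dist(M,L)\leq B^2K\delta$ with probability at least $1-1/N$, and the profile is a $(\gap(L)+n^cK\delta)$-Nash equilibrium.

Consequently, under Assumptions \ref{as:smooth} and \ref{as:noise}, the following holds with probability at least $1-p$. For every $\epsilon\in(0,1]$, the mean-field game has an $\epsilon$-Nash equilibrium solution whose feedback rule is an $\epsilon$-Nash equilibrium of the $N$-player game for all $N\geq(n/(\epsilon p))^c$.
\end{theorem}

\begin{proof}
Let player $1$ use any strategy while the others follow the rule. The vectors in \eqref{eq:run} have at most $2n^2$ coordinates in total. Consider one coordinate, and condition on everything that precedes the corresponding draw. It is then $1/N$ times a sum of at most $N$ independent centered variables, each with range of length at most one, plus at most $1/N$ in absolute value from the action of player $1$. By Hoeffding's inequality and a union bound, $M$ is a $\delta_N$-disturbed run except with probability $4n^2e^{-2Nu_N^2}=1/N$. Proposition \ref{prop:track} gives the bound on $\dist(M,L)$. It also gives $\mathbb{E}\dist(M,L)\lesssim K\delta$, whatever player $1$ does.

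Write $(s_t,a_t)$ for the state and action of player $1$. Condition on the history up to and including the actions at time $t$. By \eqref{eq:bellman}, the conditional expectation of $r_t(s_t,a_t,M_t)+V^L_{t+1}(s_{t+1})$ differs from $V^L_t(s_t)-z^L_t(s_t,a_t)$ by at most $n^c\|M_t-L_t\|$. Summing over $t$ yields
\[
\Big|\mathbb{E}\sum_tr_t(s_t,a_t,M_t)-\mu_0^\top V^L_0+\mathbb{E}\sum_tz^L_t(s_t,a_t)\Big|\lesssim K\delta .
\]
Since $z^L\geq0$, no strategy earns more than $\mu_0^\top V^L_0+n^cK\delta$. If player $1$ follows the rule, symmetry gives
\[
\mathbb{E}\sum_tz^L_t(s_t,a_t)=\mathbb{E}\,(z^L)^\top M\leq\gap(L)+n^cK\delta .
\]
She then earns at least $\mu_0^\top V^L_0-\gap(L)-n^cK\delta$. This proves the first part.

For the second part, take $K=n^c/p$ from Theorem \ref{thm:regular}. Let $\pi$ be the policy of Lemma \ref{lem:exist} for the accuracy $\min\{\epsilon/2,1/K^2\}$, and let $L=\Gamma(\pi)$. Then $\res(L)=0$ and $1/\eta\lesssim K^3/\epsilon$. Both \eqref{eq:small} and $n^cK\delta_N\leq\epsilon/2$ hold once $N$ exceeds a fixed power of $nK/\epsilon$.
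\end{proof}

The first part also applies to the flows of the paths in Theorem \ref{thm:all}(b). So each equilibrium represented by the graph can be implemented once $N$ exceeds a fixed power of $nK/(\eta\rho)$.

\end{document}
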